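# A SHARP BREAKDOWN THRESHOLD FOR LISTS OF GM-ESTIMATES OF REGRESSION

Claude

*Autonomous unpublished manuscript*

We study regression estimates that are selected, by any rule, from a list of $K$ generalized M-estimates (GM-estimates). Each member of the list minimizes a sum of even convex functions of the residuals. These functions may depend on the carriers in any way, but not on the responses. The class contains the weighted $L_1$ estimates and the elemental resampling version of the least median of squares estimate. For $n$ observations on $p$ elliptical carriers, with unknown scatter matrix and no intercept, we show that the required length of the list changes abruptly at the contamination fraction $\varepsilon_0=1-1/\sqrt2\approx0.293$. If $\varepsilon<\varepsilon_0$, a list whose length depends only on $\varepsilon$ avoids breakdown with high probability, in every dimension, once $n\ge C(\varepsilon)p$. If $\varepsilon>\varepsilon_0$, the length must be at least of order $\exp\{c(\varepsilon)p/\log(2n/p)\}$, even for normal carriers. We also treat a single affine equivariant GM-estimate at the normal model. For small $\varepsilon$ its maximum asymptotic bias can be made of order $\varepsilon$ uniformly in $p$, and for large $p$ its best possible breakdown point lies between 0.19 and 0.293. The positive results are existence theorems and do not supply a fast algorithm for the weights.

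*Key words and phrases.* Breakdown point, GM-estimates, leverage, maximum bias, resampling, weighted $L_1$ regression.

**1. Introduction.** Martin, Yohai and Zamar (1989) solved the min-max bias problem for two classes of regression estimates, and the two solutions have opposite defects. The optimal GM-estimate is a weighted $L_1$ fit with weights computed from the carriers. It is found by convex minimization, but its breakdown point tends to zero as $p$ grows, and it deteriorates further when the scatter matrix has to be estimated. See also Maronna, Bustos and Yohai (1979) and Maronna and Yohai (1991). The optimal S-estimate is a relative of the least median of squares estimate of Rousseeuw (1984). Its bias does not depend on $p$, but its objective function is not convex. The classical way to approximate it is to fit random subsets of $p$ observations exactly and keep the best fit. About $(1-\varepsilon)^{-p}$ subsets are needed [Rousseeuw and Leroy (1987)].

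An exact fit to $p$ observations is itself a weighted $L_1$ fit. Thus both procedures choose a list of convex problems without looking at the responses, solve them, and select one solution. The first has a list of length one and breaks down in high dimension. The second has a list of exponential length. We ask how long the list must be when the carriers are used as well as possible.

Theorem 2.1 shows that for elliptical carriers with unknown scatter, and $n$ a sufficiently large multiple of $p$, the required length is bounded when $\varepsilon<1-1/\sqrt2$ and exponential in $p$ when $\varepsilon>1-1/\sqrt2$. The constant has a simple origin. A standard normal distribution is an $\varepsilon$-contamination of a normal distribution whose standard deviation in one hidden direction is $1-\varepsilon$. The good observations then carry a share $(1-\varepsilon)^2$ of the total absolute projection on that direction, and an $L_1$ fit needs this share to exceed $1/2$. We must prove that no short list of weights escapes this example, and that no contamination is worse for lists of bounded length.

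For fixed carriers, the breakdown of $L_1$ and related estimates was analyzed by He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999). We use their comparison of good and bad absolute projections throughout. Dwork, McSherry and Talwar (2007) found the threshold 0.239 for unweighted $L_1$ regression with normal carriers, when the responses to be corrupted are picked after the carriers are seen. Giloni, Simonoff and Sengupta (2006) chose weights to raise the fixed-design breakdown point.

The closest positive result known to us is that of Pensia, Jog and Loh (2020). They filter the carriers and then apply a Huber or $L_1$ fit. This gives dimension-free errors for sufficiently small $\varepsilon$, when the covariance matrix is known or, for the Huber fit, known within a constant factor. Lists of candidate estimates were studied by Charikar, Steinhardt and Valiant (2017) and, for normal covariance matrices, by Ivkov and Kothari (2022). Here we need the exact accuracy attainable by a bounded list of scatter matrices, which is the subject of Theorem 4.1. Hidden directions of small variance were used for computational lower bounds by Diakonikolas, Kong and Stewart (2019).

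Our lower bound does not apply to methods that use the responses to construct their candidates. Examples are the one-step GM-estimates of Simpson, Ruppert and Carroll (1992), the projection estimates of Maronna and Yohai (1993), and the algorithm of Diakonikolas, Kane, Pensia and Pittas (2023).

Section 2 gives the definitions and the main theorem. Section 3 constructs leverage weights from an approximate scatter matrix. Section 4 shows that a bounded list contains a sufficiently accurate matrix, and Section 5 proves the exponential lower bound. Section 6 bounds the min-max bias of a single GM-estimate. Section 7 contains numerical comparisons and the questions that remain open.

**2. General setup and main result.**

2.1. *The target model and breakdown.* The target model is
$$y=x'\theta_0+u,\qquad x\in\mathbb R^p,$$
and the carriers satisfy the following assumption.

A1. For some positive definite matrix $A$, the vector $A^{-1/2}x$ has a spherical distribution with no mass at the origin.

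Neither $A$ nor the spherical distribution is known. Nothing is required of $u$. In the *normal model*, $x\sim N(0,A)$ and $u\sim N(0,1)$ are independent.

We write $\|t\|_A=(t'At)^{1/2}$, and $\operatorname{cond}(A,V)$ for the ratio of the supremum to the infimum of $t'At/t'Vt$ over $t\neq0$. Matrix norms are operator norms, and $A\le V$ means that $V-A$ is positive semidefinite. The vector $\zeta$ is standard normal, $\Phi$ is the standard normal distribution function, and $\varphi_A$ and $E_A$ are the density and expectation of $N(0,A)$. The positive constants $c$ and $C$ may change from line to line.

Each of $n$ observations is independently labelled an outlier with probability $\varepsilon$. The others, called good, are drawn independently from the target model. Once the labels, the good observations and any auxiliary randomization are fixed, an estimate is a function of the values $(y_i,x_i)$ given to the outliers. It *breaks down* if this function is unbounded.

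2.2. *Lists of GM-estimates.* A list of length $K$ consists of estimates $T_1,\dots,T_K$, where $T_j$ minimizes
$$\sum_{i=1}^n\rho_{ij}(y_i-x_i'\theta).\tag{2.1}$$

A2. (i) Each $\rho_{ij}$ is even and convex. Its slope is $w_{ij}=\lim_{r\to\infty}\rho_{ij}(r)/r\in[0,\infty]$.

(ii) The functions $\rho_{ij}$ are determined by $x_1,\dots,x_n$ and possibly by an independent randomization.

(iii) For each $j$, the $x_i$ with $w_{ij}>0$ span the same space as all the $x_i$.

The choice $\rho_{ij}(r)=w_{ij}|r|$ gives weighted $L_1$ estimates. Huber losses of Mallows or Schweppe type with fixed scale, and least squares fits to subsets, are also allowed. The final estimate is one of the $T_j$, selected using all the data.

THEOREM 2.1. *Let $\varepsilon_0=1-1/\sqrt2$.*

(i) *Let $\varepsilon<\varepsilon_0$. There are $K$ and $C$, depending only on $\varepsilon$, and for all $p$ and $n\ge Cp$ a list of $K$ weighted $L_1$ estimates satisfying* A2, *with the following property. Under* A1, *with probability at least $1-Ce^{-n/C}$,*
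$$\min_j\|T_j-\theta_0\|_A\le C\operatorname*{ave}_{i\ \mathrm{good}}\frac{\sqrt p\,|u_i|}{\|A^{-1/2}x_i\|}\tag{2.2}$$
*for all values of the outliers, and the member of the list with the smallest median absolute residual does not break down.*

(ii) *Let $\varepsilon_0<\varepsilon<1/2$. There are $c,C>0$, depending only on $\varepsilon$, with the following property. For $n\ge p$ and every list of length $K$ satisfying* A2, *there is a normal model under which, with probability at least*
$$1-CK\exp\{-cp/\log(2n/p)\},$$
*$\min_j\|T_j\|$ is an unbounded function of the outliers. In that event every selection rule breaks down.*

At the normal model with $p\ge2$, the right-hand side of (2.2) has expectation bounded uniformly in $p$.

2.3. *Nearly elliptical distributions.* Call a random vector $z\neq0$ in $\mathbb R^p$ *$k$-normal* if $Ezz'\le2I$ and
$$|Ef(\Pi z)-Ef(\Pi\zeta)|\le1/k\tag{2.3}$$
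for every $k\times p$ matrix $\Pi$ with $\|\Pi\|\le1$ and every 1-Lipschitz function $f:\mathbb R^k\to[-1,1]$. The condition becomes stronger as $k$ increases. A distribution is *$k$-elliptical with scatter $A$* if it is the law of $RA^{1/2}z$, where $z$ is $k$-normal and $R>0$ is a random variable that may depend on $z$.

LEMMA 2.1. *There is $C=C(k)$ such that, for $n\ge Cp$, the empirical distribution of $n$ independent copies of a vector satisfying* A1 *is $k$-elliptical with scatter $A$, with probability at least $1-Ce^{-n/C}$.*

PROOF. Multiplying the directions of the $A^{-1/2}x_i$ by independent $\chi_p$ variables, we can write $x_i=R_iA^{1/2}z_i$ with independent standard normal $z_i$. Their empirical second moment matrix is at most $2I$ with the stated probability [Vershynin (2018), Theorem 4.6.1].

On this event, changing $\Pi$ by $\tau$ in norm changes each expectation in (2.3) by at most $\tau\sqrt{2k}$. Also, $\Pi z$ and $\Pi\zeta$ lie outside the ball of radius $r$ with probability at most $2k/r^2$, and on this ball the functions $f$ have finite uniform nets. It therefore suffices to verify (2.3), with $1/(2k)$ on the right, for $e^{C'p}$ fixed pairs $(f,\Pi)$, where $C'=C'(k)$. Hoeffding's inequality and a union bound complete the proof. □

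**3. GM-estimates with balanced weights.**

3.1. *Construction of the weights.* The min-max GM-estimate of Martin, Yohai and Zamar (1989) has weights $1/\|x\|$. We replace the Euclidean norm by one adapted to the carriers. For a probability measure $\nu$ on the unit sphere, put
$$N_\nu(x)=\int|x'v|\,d\nu(v).$$
Let $\nu_0$ be the uniform measure. If $\nu\ge\delta\nu_0$, then
$$N_\nu(x)\ge\delta\|x\|\frac{E|\zeta_1|}{E\|\zeta\|}\ge\delta\Big(\frac2{\pi p}\Big)^{1/2}\|x\|.\tag{3.1}$$
We set $1/N_\nu(0)=0$.

Two elementary bounds will be used. If $N_\nu(x)\le s$, then $|x'v|\le2s$ on a set of $\nu$-measure at least $1/2$. Hence, for any random $x$,
$$P\{N_\nu(x)\le s\}\le2\sup_{\|v\|=1}P(|x'v|\le2s).\tag{3.2}$$
Also, for a unit vector $v$, the Cauchy–Schwarz inequality gives
$$E\frac{|\zeta'v|}{N_\nu(\zeta)}\ge\frac{(E|\zeta'v|)^2}{E\{|\zeta'v|N_\nu(\zeta)\}}\ge\frac2\pi.\tag{3.3}$$

For $0<b<\infty$ let $h_b(s)=2\Phi(b|s|)$, and let $h_\infty=2$. Put
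$$\bar h_b=Eh_b(\zeta_1)=1+(2/\pi)\arctan b.$$
Finite values of $b$ are needed only in Section 6.

LEMMA 3.1. *For every $\eta>0$ there is $\delta>0$ with the following property. For every $p$, every $b$ and every distribution $G$ on $\mathbb R^p$, there is a probability measure $\nu\ge\delta\nu_0$ such that*
$$\bar h_b\,E_G\frac{|x'v|}{N_\nu(x)}\le(1+\eta)\,E\frac{|\zeta'v|\,h_b(\zeta'v)}{N_\nu(\zeta)}\qquad\text{for all unit }v.\tag{3.4}$$

PROOF. For a probability measure $\mu$ on the sphere, let $\nu=(1-\delta)\mu+\delta\nu_0$ and
$$J(\mu,v)=\bar h_b\,E_G\frac{|x'v|}{N_\nu(x)}-E\frac{|\zeta'v|\,h_b(\zeta'v)}{N_\nu(\zeta)}.$$
By (3.1) and dominated convergence, $J$ is jointly continuous when $\mu$ is given the weak topology.

We use the inequality of Fan (1972). If $f$ is continuous on the square of a compact convex set, affine in its second argument and zero on the diagonal, then some $\mu$ satisfies $f(\mu,\mu')\le0$ for all $\mu'$. Taking $f(\mu,\mu')=\int J(\mu,v)\,d(\mu'-\mu)(v)$, we obtain $\mu$ with
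$$\max_vJ(\mu,v)=\int J(\mu,v)\,d\mu(v).$$Since $h_b(s)$ is nondecreasing in $|s|$, Chebyshev's association inequality gives
$$\int|\zeta'v|\,h_b(\zeta'v)\,d\nu(v)\ge N_\nu(\zeta)\int h_b(\zeta'v)\,d\nu(v).$$
Thus $\int J\,d\nu\le\bar h_b-\bar h_b=0$, and consequently
$$(1-\delta)\max_vJ\le-\delta\int J\,d\nu_0\le2E\frac{\delta N_{\nu_0}(\zeta)}{N_\nu(\zeta)}.$$
The last ratio never exceeds 1. By (3.2), its expectation is at most
$$P\{N_\nu(\zeta)\le\sqrt\delta\}+\sqrt\delta\,E|\zeta_1|\le4\sqrt\delta.$$
Hence $\max_vJ\le8\sqrt\delta/(1-\delta)$. Since $h_b\ge1$, (3.3) yields (3.4) when $4\pi\sqrt\delta/(1-\delta)\le\eta$. □

Given a distribution $H$ of $(y,x)$ and a positive definite matrix $V$, apply Lemma 3.1 with $b=\infty$ to the distribution of $V^{-1/2}x$. Let $T_V$ be the weighted $L_1$ estimate with the *balanced weights*
$$w(x)=1/N_\nu(V^{-1/2}x).$$
These weights do not involve the responses.

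3.2. *The effect of an incorrect scatter matrix.*

LEMMA 3.2. *Suppose that $\kappa^{-1}I\le A\le I$ and $\nu\ge\delta\nu_0$. Let $h\ge0$ be bounded and nondecreasing on $[0,\infty)$. Then*
$$E_A\frac{|x'v|\,h(|x'v|)}{N_\nu(x)}\ge\kappa^{-1/2}\,E\frac{|\zeta'v|\,h(\kappa^{-1/2}|\zeta'v|)}{N_\nu(\zeta)}.$$

PROOF. The norm $N_\nu$ is a uniform limit on the sphere of norms given by finitely supported measures, so it suffices to treat these. The function $e^{-|s|}$ is a mixture of the functions $e^{-as^2/2}$, $a>0$, because the Cauchy law is a normal scale mixture. Taking products and using $1/N=\int_0^\infty e^{-sN}ds$, we see that $1/N_\nu(x)$ is a positive mixture of functions $e^{-x'Qx/2}$ with $Q\ge0$. For each of them,
$$E_A\{|x'v|\,h(|x'v|)\,e^{-x'Qx/2}\}=\det(I+AQ)^{-1/2}\,E\{s_A|\zeta_1|\,h(s_A|\zeta_1|)\},$$
where $s_A^2=v'(A^{-1}+Q)^{-1}v$. Now $A\le I$ gives $\det(I+AQ)\le\det(I+Q)$. Also, $A^{-1}+Q\le\kappa(I+Q)$ gives $s_A\ge\kappa^{-1/2}s_I$. Integration over $Q$ proves the lemma. □

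LEMMA 3.3. *Given $\eta$, $\delta$ and $\kappa$, there is $k$, independent of $p$, with the following property. If $\kappa^{-1}I\le A\le I$, $\nu\ge\delta\nu_0$, $\|v\|=1$, and $G_0$ is $k$-elliptical with scatter $A$, then*
$$E_{G_0}\frac{|x'v|}{N_\nu(x)}\ge E_A\frac{|x'v|}{N_\nu(x)}-\eta.$$

PROOF. The ratio is homogeneous of degree zero, so we may take $R=1$. It is bounded below by
$$f_\tau(x)=\frac{\min(|x'v|,1/\tau)}{N_\nu(x)+\tau}.$$
Under $N(0,A)$ the ratio has second moment at most $\pi\kappa/(2\delta^2)$, by (3.1). It is at most $(1+\sqrt\tau)f_\tau$ unless $|x'v|>1/\tau$ or $N_\nu(x)<\sqrt\tau$. By (3.2), the probability of these exceptions tends to zero with $\tau$, uniformly in $p$, $A$, $\nu$ and $v$. We can therefore fix $\tau=\tau(\eta,\delta,\kappa)$ so that replacing the ratio by $f_\tau$ lowers its normal expectation by at most $\eta/2$.

Next replace $N_\nu(x)$ in $f_\tau$ by $j^{-1}\sum_{l\le j}|x'v_l|$, where the $v_l$ are drawn independently from $\nu$. Averaged over the $v_l$, this changes the expectation under either distribution by at most $\tau^{-3}(2/j)^{1/2}$. Choose $j$ to make this at most $\eta/8$. The new function is a bounded Lipschitz function of $j+1$ linear forms, with constants depending only on $\tau$ and $j$. By (2.3), its two expectations differ by at most $\eta/4$ when $k$ is large. □

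THEOREM 3.1. *Let $1\le\kappa<4(1-\varepsilon)^2$. There are $\eta$, $k$ and $C$, depending only on $\varepsilon$ and $\kappa$, with the following property. Let $H=(1-\varepsilon)H_0+\varepsilon H^*$, where the carriers under $H_0$ are $k$-elliptical with scatter $A$. If $\operatorname{cond}(A,V)\le\kappa$, then*
$$\|T_V(H)-\theta_0\|_A\le C\,E_{H_0}\frac{\sqrt p\,|y-x'\theta_0|}{\|A^{-1/2}x\|}.$$

PROOF. Rescaling $V$ multiplies the weights by a constant. After a rescaling and a change of coordinates, we may assume that $V=I$, $\kappa^{-1}I\le A\le I$ and $\theta_0=0$. Choose $\eta$ so that
$$c_0=2(1-\varepsilon)(\kappa^{-1/2}-\pi\eta/2)-(1+\eta)>0.$$
Lemmas 3.1–3.3 and (3.3) give
$$2(1-\varepsilon)E_{H_0}w|x't|-E_Hw|x't|\ge(2c_0/\pi)\|t\|.$$
The quantity $|y-x't|-|y|$ is at least $|x't|-2|y|$, and it is also at least $-|x't|$. Using the first bound under $H_0$ and the second under $H^*$, we get
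$$E_Hw\{|y-x't|-|y|\}\ge(2c_0/\pi)\|t\|-2E_{H_0}w|y|.$$
The left-hand side is nonpositive at $t=T_V$. The result follows from (3.1), $\|t\|_A\le\|t\|$ and $\|x\|\ge\kappa^{-1/2}\|A^{-1/2}x\|$. □

With $\kappa=1$ the theorem applies to every $\varepsilon<1/2$. The threshold $\varepsilon_0$ is therefore caused by not knowing the scatter matrix.

**4. Lists of scatter matrices.**

4.1. *A covering theorem.* Let $\mathcal A_k(G)$ be the set of matrices $A$ such that $G\ge(1-\varepsilon)G_0$ for some $k$-elliptical $G_0$ with scatter $A$. This set is closed under multiplication by positive scalars, and it is equivariant under linear changes of coordinates.

THEOREM 4.1. *Let $\varepsilon<1/2$ and $\kappa>(1-\varepsilon)^{-2}$. There is $k=k(\varepsilon,\kappa)$ such that, for every $p$ and every distribution $G$ on $\mathbb R^p$, there are $V_1,\dots,V_k$ with*
$$\min_j\operatorname{cond}(A,V_j)\le\kappa\qquad\text{for all }A\in\mathcal A_k(G).$$

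The proof is a compactness argument of the gliding hump type. If no bounded list suffices, we extract many matrices that differ from one another in nearly orthogonal directions. The upper envelope of their normal densities is then, in the limit, a multiple of a normal density. Its covariance matrix is close to all of them, which gives a contradiction.

PROOF. Put $Z=1/(1-\varepsilon)<2$. Suppose that for each $k$ there is a counterexample $G_k$ in dimension $p_k$, and write $\mathcal A_k=\mathcal A_k(G_k)$. After a change of coordinates, $I\in\mathcal A_k$.

*Step 1: a limiting inequality.* Let $A_1^{(k)},\dots,A_l^{(k)}\in\mathcal A_k$, and let $\Pi_k$ be $d\times p_k$ matrices such that $\Pi_kA_i^{(k)}\Pi_k'\to\Sigma_i$ along a subsequence. Then
$$\sum_{i=1}^lN(0,\Sigma_i)(O_i)\le Z\tag{4.1}$$
for disjoint open cones $O_1,\dots,O_l$ in $\mathbb R^d$. Indeed, if $z_i^{(k)}$ is the $k$-normal vector attached to $A_i^{(k)}$, then
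$$P\{\Pi_k(A_i^{(k)})^{1/2}z_i^{(k)}\in O_i\}\le Z\,G_k\{x:\Pi_kx\in O_i\}.$$
The right-hand sides add up to at most $Z$. By (2.3), the vectors on the left converge in law to $N(0,\Sigma_i)$.

*Step 2: the eigenvalues.* There is $\Lambda$ such that $\operatorname{cond}(A,I)\le\Lambda$ for all $A\in\mathcal A_k$ and all large $k$. Otherwise, projection on two extreme eigenvectors gives (4.1) with $\Sigma_1=\operatorname{diag}(1,0)$ and $\Sigma_2=I$. For the cones $\{|x_2|<\tau|x_1|\}$ and $\{|x_2|>\tau|x_1|\}$, the left-hand side tends to 2 as $\tau\to0$, which is impossible. It follows that $p_k\to\infty$, since in bounded dimension compactness would give a cover of bounded size.

From now on we scale each $A$ to have median eigenvalue 1. Its spectrum then lies in $[1/\Lambda,\Lambda]$. We claim that for each $j$ there is $r_j$ such that, for all large $k$,
$$A-I\text{ has at most }r_j\text{ eigenvalues of modulus greater than }1/j.\tag{4.2}$$
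If not, then for any $r$ and infinitely many $k$, some $A\in\mathcal A_k$ has $r$ eigenvalues that are each at least $1+1/j$ times each of $r$ others. Project on these $2r$ eigenvectors. Consider the cones on which the ratio of the squared norms of the two blocks is respectively greater and smaller than $1+1/(2j)$. By the law of large numbers, the left-hand side of (4.1) for the pair $A,I$ exceeds $Z$ when $r$ is large. This proves the claim.

*Step 3: passage to $\ell^2$.* Let $P_m$ denote projection on the first $m$ coordinates. List as $C_1,C_2,\dots$ all operators $C_0\oplus I$ on $\ell^2$ for which $C_0$ is a finite, rational, positive definite matrix. Allowing repetitions, we may suppose that $C_n-I$ involves only the first $n$ coordinates. Put $M_1=1$ and $M_{n+1}=M_n+nr_n$.

Fix $q$, and take $k\ge q$ so large that $p_k\ge M_{q+1}$ and (4.2) holds for $j\le q$. For $n=1,\dots,q$ in turn, do the following. Choose $A_n\in\mathcal A_k$ with $\operatorname{cond}(A_n,C_j)>\kappa$ on $\mathbb R^{p_k}$ for every $j\le n$. This is possible because $G_k$ is a counterexample. Then apply an orthogonal change of coordinates that fixes the first $M_n$ coordinates, and that moves the $r_n$ leading eigenvectors of each of $A_1-I,\dots,A_n-I$ into the first $M_{n+1}$ coordinates. Here eigenvectors are ordered by the modulus of the eigenvalue. This change does not disturb any property arranged earlier.

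Extend $D_n=A_n-I$ by zero to $\ell^2$. Then
$$\|D_n-P_{M_{j+1}}D_nP_{M_{j+1}}\|\le2/j\qquad(n\le j\le q).$$
As $q\to\infty$, a diagonal argument gives a subsequence along which every $D_n$ converges in norm. Keep the names $D_n$ and $A_n=I+D_n$ for the limits. The $D_n$ are compact and satisfy (4.2), we have $\Lambda^{-1}I\le A_n\le\Lambda I$, and
$$\operatorname{cond}(A_n,C_j)\ge\kappa\qquad(j\le n).\tag{4.3}$$

By Step 1, (4.1) holds for the compressions of any finitely many $A_n$ to the first $d$ coordinates. It now holds for all disjoint open sets $O_i$. To see this, apply it in dimension $d'>d$ to the cones
$$\{x:s(x)>0,\ (x_1,\dots,x_d)/s(x)\in O_i\},$$
where $s^2(x)$ is the average of $x_{d+1}^2,\dots,x_{d'}^2$. Since $D_n$ is compact, $s(x)\to1$ in probability under each $A_n$ as $d'\to\infty$. Taking for $O_i$ the set on which the $i$th density is strictly the largest, after discarding duplicates, we obtain
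$$\int\max_i\varphi_{\Sigma_i}\le Z.\tag{4.4}$$
This holds whenever the $\Sigma_i$ are compressions of finitely many $A_n$ to one subspace involving finitely many coordinates.

*Step 4: a common part and separate parts.* Pass to a subsequence of $n$ along which, for each $a$, the $a$th eigenvector of $D_n$ converges coordinatewise, say to $f_a\in\ell^2$. Define
$$\beta(m)=\sup_{m'>m}\ \limsup_n\|D_n(P_{m'}-P_m)\|.$$
By (4.2), $\beta(m)\le1/j+\Lambda\sum_{a\le r_j}\|(I-P_m)f_a\|$ for every $j$. Hence $\beta(m)\to0$.

Fix a small $\tau>0$, and choose $m_0$ with $\beta(m_0)<\tau$. We select a further subsequence, which we relabel, and integers $m_0<m_1<\cdots$ such that
$$\|D_n(P_{m_{n-1}}-P_{m_j})\|\le\beta(m_j)+1/n\quad(j<n),\qquad\|D_n(I-P_{m_n})\|\le1/n.$$
The first condition is met by taking $D_n$ late enough in the sequence. The second is then met by taking $m_n$ large.

Let $L$ be the span of the first $m_0$ coordinates, and $B_n$ the span of the coordinates in $(m_{n-1},m_n]$. Then
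$$\|D_i|_{B_j}\|\to0\qquad\text{as }\min(i,j)\to\infty,\ i\ne j.\tag{4.5}$$
Take $r=r_j$ with $1/j\le\tau$. We may assume that $\dim B_n\ge r$. Let $F_n\subset B_n$ be an $r$-dimensional subspace containing the projections on $B_n$ of the $r$ leading eigenvectors of $D_n$. If $Q_n$ is the projection on $L\oplus F_n$, then $\|D_n(I-Q_n)\|\le2\tau+2/n$. So, for large $n$,
$$\|D_n-Q_nD_nQ_n\|\le6\tau.\tag{4.6}$$
Choose orthonormal bases of the $F_n$. Along one more subsequence, the compression of $A_n$ to $L\oplus F_n$ converges to a matrix $\bar A\ge\Lambda^{-1}I$ of order $m_0+r$.

*Step 5: the envelope.* Apply (4.4) to $A_{n+1},\dots,A_{n+l}$ on $L\oplus F_{n+1}\oplus\cdots\oplus F_{n+l}$, with coordinates $(x,\xi_1,\dots,\xi_l)$, and let $n\to\infty$. By (4.5), the $i$th density converges to
$$\varphi_{\bar A}(x,\xi_i)\prod_{j\ne i}\varphi_I(\xi_j).$$
Thus, for independent standard normal $\xi_i$,
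$$\int E\max_{i\le l}\frac{\varphi_{\bar A}(x,\xi_i)}{\varphi_I(\xi_i)}\,dx\le Z.$$
Letting $l\to\infty$ and using monotone convergence gives
$$\int\sup_\xi\frac{\varphi_{\bar A}(x,\xi)}{\varphi_I(\xi)}\,dx\le Z.$$

The ratio is a constant times the exponential of a quadratic form in $(x,\xi)$. The values of $x$ at which its supremum is finite form a linear subspace, which must be all of $L$. The supremum is then a constant times the exponential of a quadratic form in $x$. Being integrable, it equals $Z'\varphi_{C_0}(x)$ for some positive definite $C_0$ and some $Z'\le Z$.

Hence $\varphi_{\bar A}\le Z\varphi_{\bar C}$, where $\bar C=C_0\oplus I$. Comparison at infinity gives $\bar A\le\bar C$, and comparison at the origin gives $\det\bar C\le Z^2\det\bar A$. Therefore
$$Z^{-2}\bar C\le\bar A\le\bar C.$$

Extend $\bar C$ to $\ell^2$ by the identity. The extension does not depend on $n$. By (4.6), for large $n$,
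$$\operatorname{cond}(A_n,\bar C)\le Z^2\,\frac{1+7\tau\Lambda}{1-7\tau\Lambda}.$$
This is less than $\kappa$ if $\tau$ was chosen small enough. A rational approximation of $C_0$ now contradicts (4.3). □

4.2. *Proof of Theorem* 2.1(i). Choose $\varepsilon_1\in(\varepsilon,\varepsilon_0)$. Since $(1-\varepsilon_1)^2>1/2$, there is $\kappa$ with
$$(1-\varepsilon_1)^{-2}<\kappa<4(1-\varepsilon_1)^2.$$
Let $K=k(\varepsilon_1,\kappa)$ be given by Theorem 4.1. Apply that theorem, at level $\varepsilon_1$, to the empirical distribution $G$ of all the carriers, and put $T_j=T_{V_j}$. This list satisfies A2.

Let $k'$ be the larger of $K$ and the integer of Theorem 3.1 for $(\varepsilon_1,\kappa)$. By Hoeffding's inequality and Lemma 2.1, with the required probability at least $(1-\varepsilon_1)n$ observations are good and the empirical distribution of their carriers is $k'$-elliptical with scatter $A$. On this event $A\in\mathcal A_K(G)$, whatever the outliers are. Some $V_j$ then satisfies $\operatorname{cond}(A,V_j)\le\kappa$. Theorem 3.1, with $H_0$ the empirical distribution of the good observations, gives (2.2).

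The good observations form a majority. By (2.2), the smallest median absolute residual in the list is therefore at most some $s$ that does not depend on the outliers. The selected fit has residuals of modulus at most $s$ at $(1/2-\varepsilon_1)n$ or more good observations. We may take $C\ge5$, so that this number is at least $p$. Almost surely every $p$ good carriers are linearly independent. Hence the selected fit lies in a fixed finite union of bounded sets. □

**5. Lower bound for the length of the list.**

5.1. *A contamination that is invisible in the carriers.* Let $\varepsilon>\varepsilon_0$, so that $\lambda=(1-\varepsilon)^{-2}-1>1$. For a unit vector $v$ put $A_v=(I+\lambda vv')^{-1}$. Then
$$(1-\varepsilon)\varphi_{A_v}(x)=e^{-\lambda(x'v)^2/2}\varphi_I(x).\tag{5.1}$$

Let $g\sim N(0,I/p)$, $x_i\sim N(0,I)$ and uniform variables $U_i$ on $(0,1)$ all be independent. Put $v=g/\|g\|$ and $z_i=x_i'g$. Declare observation $i$ good if $U_i\le e^{-\lambda(x_i'v)^2/2}$. Give the good observations independent $N(0,1)$ responses, and give the outliers the responses $y_i=Mz_i$.

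Conditionally on $g$, (5.1) shows that this is the scheme of Section 2.1 for the normal model with $A=A_v$ and $\theta_0=0$. The functions $\rho_{ij}$ do not depend on $g$, the $U_i$ or $M$.

Consider one member of the list and drop the index $j$. With the convention $\infty\cdot0=0$, define
$$\Delta(e)=\sum_{i\ \mathrm{good}}w_i|x_i'e|-\sum_{i\ \mathrm{outlier}}w_i\operatorname{sgn}(z_i)\,x_i'e.$$

LEMMA 5.1. *Suppose that all $z_i\ne0$. Suppose also that either some outlier has infinite slope, or all outliers have finite slope and $\Delta(e)<0$ for some $e$. Then the minimizers of* (2.1) *tend to infinity as $M\to\infty$.*

PROOF. Let $\theta$ range over a bounded set. For an outlier, the one-sided derivatives of $\rho_i$ at $y_i-x_i'\theta$ tend uniformly to $w_i\operatorname{sgn}(z_i)$. For a good observation they are bounded, and at most $w_i$ in modulus. In the first case, the derivative of (2.1) in the direction $g$ tends uniformly to $-\infty$. In the second, its derivative in the direction $e$ is at most $\Delta(e)+o(1)$. In both cases the bounded set contains no minimizer when $M$ is large. □

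5.2. *The probability that one estimate survives.* Let $X_S$ be the matrix with rows $x_i'$, $i\in S$. We use the restricted isometry condition of Candès and Tao (2005):
$$\|p^{-1}X_SX_S'-I\|\le\delta\qquad\text{whenever }|S|\le m+1.\tag{5.2}$$

LEMMA 5.2. *There are $\delta,c,C>0$, depending only on $\varepsilon$, with the following property. Fix carriers satisfying* (5.2), *where $1\le m<p$, and slopes $w_i$ of which at least $m$ are positive. Then the hypothesis of Lemma* 5.1 *holds with probability at least $1-Ce^{-cm}$ over $g$ and the $U_i$.*

PROOF. Take $\delta\le1/2$ and fix $\lambda'\in(1,\lambda)$. Let $J_i$ be the indicator of $U_i\le e^{-\lambda'z_i^2/2}$. Except with probability $e^{-cp}$ we have $\|g\|^2\le\lambda/\lambda'$, and then $J_i=1$ for every good observation.

Let $S$ index the $m$ largest slopes. Put $w_*=\min_{i\in S}w_i>0$ and $W=\sum_{i\notin S}w_i$. For $S'\subset S$,
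$$P(J_i=1\text{ for all }i\in S')=\det(I+\lambda'X_{S'}X_{S'}'/p)^{-1/2}\le(3/2)^{-|S'|/2}.$$
Take a union bound over the sets with $|S'|\ge(1-c_1)m$, where $c_1$ is a small absolute constant. Except with probability $Ce^{-cm}$, the set $S$ contains at least $c_1m$ outliers. This settles the case $w_*=\infty$. We may now suppose that $w_*<\infty$ and that every outlier has finite slope.

Arrange the indices outside $S$ by decreasing slope and cut them into blocks of size $m$. The largest slope in each block after the first is at most the average slope in the preceding block. Therefore (5.2) gives
$$\Big\|\sum_{i\notin S}w_ix_ix_i'\Big\|\le2p\,(w_*+W/m).\tag{5.3}$$
Choose $c_2>0$ with $2\{c_2(1+c_2)\}^{1/2}<c_1$.

*Case 1: $W\le c_2mw_*$.* Let $e$ be the shortest vector with $x_i'e=\operatorname{sgn}(z_i)$ at the outliers in $S$ and $x_i'e=0$ at the other members of $S$. By (5.2), $\|e\|^2\le2m/p$. The Cauchy–Schwarz inequality and (5.3) give
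$$\Delta(e)\le-c_1mw_*+\sum_{i\notin S}w_i|x_i'e|\le-c_1mw_*+2\{W(mw_*+W)\}^{1/2}<0.$$

*Case 2: $W>c_2mw_*$.* Put $a_i=w_i/W$ for $i\notin S$. The sums below run over these indices. We have
$$\sum a_i=1,\qquad\max a_i\le C/m,\qquad\Big\|\sum a_ix_ix_i'\Big\|\le Cp/m.\tag{5.4}$$
Let $Q$ be the projection on the span of $\{x_i:i\in S\}$, and take $e=g-Qg$. The members of $S$ contribute nothing to $\Delta(e)$. With $f(z)=|z|(2e^{-\lambda'z^2/2}-1)$,
$$\frac{\Delta(e)}W\le\sum a_if(z_i)+\sum a_i|x_i'Qg|+2\sum a_i|z_i|\big(J_i-e^{-\lambda'z_i^2/2}\big).\tag{5.5}$$

The variance $s_i^2$ of $z_i$ lies in $[1-\delta,1+\delta]$, and
$$Ef(z_i)=\Big(\frac2\pi\Big)^{1/2}s_i\Big(\frac2{1+\lambda's_i^2}-1\Big).$$
Since $\lambda'>1$, there is $c_3>0$ such that this is at most $-4c_3$ for all small $\delta$.

Condition (5.2) for $S\cup\{i\}$ gives $\|X_Sx_i\|\le\delta p$, and hence $\|Qx_i\|^2\le2\delta^2p$. Thus $E|x_i'Qg|\le\sqrt2\,\delta\le c_3$ for small $\delta$.

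By (5.4), the sum of the first two terms in (5.5) is a Lipschitz function of the standard normal vector $\sqrt p\,g$, with constant $C/\sqrt m$. So is $(\sum a_iz_i^2)^{1/2}$, whose mean is at most $(3/2)^{1/2}$. By Gaussian concentration, except with probability $Ce^{-cm}$, the former is at most $-2c_3$ and the latter is at most 2. In that case $\sum a_i^2z_i^2\le C/m$. Hoeffding's inequality, applied conditionally on $g$, shows that the last term in (5.5) is at most $c_3$ except with probability $e^{-cm}$. Hence $\Delta(e)<0$. □

5.3. *Proof of Theorem* 2.1(ii). Take $m=\lfloor c_4p/\log(2n/p)\rfloor$, where $c_4$ is small. If $m=0$, the assertion is trivial for a suitable $C$. A fixed set of size $m+1$ violates (5.2) with probability at most $2e^{-c\delta^2p}$ [Vershynin (2018), Theorem 4.6.1]. The logarithm of the number of such sets is at most $Cc_4\log(1/c_4)\,p$. For small $c_4$, (5.2) therefore holds except with probability $Ce^{-cp}$.

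By A2(iii), each member of the list has at least $p$ positive slopes. Apply Lemmas 5.1 and 5.2 to each member, conditionally on the carriers and the randomization. With probability at least $1-CKe^{-cm}$, all $K$ estimates tend to infinity with $M$. This probability is an average over $g$, so the same bound holds for some fixed $g$. □

**6. Maximum bias of a single GM-estimate.** We return to asymptotic bias, at the normal model $H_0$. Let $G$ be the distribution of the carriers under $H$. A *GM-estimate with general weights* is a functional $T(H)$ that minimizes
$$E_H\{\rho(y-x'\theta,x;G)-\rho(y,x;G)\}.$$
Here $\rho$ is even and convex in its first argument. Its slope $w(x;G)$ must satisfy $0<E_Gw|x't|<\infty$ for $t\neq0$. The functional need only be defined on the contamination neighborhoods of normal models. We call it *affine equivariant* if $\rho$ is unchanged when the same nonsingular linear map is applied to $x$ and to $G$.

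Let
$$B(\varepsilon,p)=\inf_T\ \sup_{H^*}\|T((1-\varepsilon)H_0+\varepsilon H^*)-\theta_0\|_A,$$
where the infimum is over affine equivariant GM-estimates with general weights.

THEOREM 6.1. *Let $\varepsilon<1/2$, $Z=1/(1-\varepsilon)$ and $a=\tan^2(\pi Z/4)$.*

(i) *If $aZ<2$, which holds for $\varepsilon\le0.14$, then for all $p$,*
$$B(\varepsilon,p)\le a\tan\{\pi(aZ-1)/2\}.$$

(ii) *If $\varepsilon\le0.19$, then $\sup_pB(\varepsilon,p)<\infty$.*

(iii) *If $\varepsilon<\varepsilon_0$, then*
$$\liminf_{p\to\infty}B(\varepsilon,p)\ge\tan\arcsin(Z^2-1).$$
*If $\varepsilon>\varepsilon_0$, then $B(\varepsilon,p)=\infty$ for all large $p$.*

PROOF. Take $\theta_0=0$, and let $\mathcal A=\{A:G\ge(1-\varepsilon)N(0,A)\}$. For the weighted $L_1$ objective, the derivative at $t$ in the direction $t$ is at least
$$(1-\varepsilon)E_A[w|x't|\{2\Phi(|x't|)-1\}]-\varepsilon E_{H^*}w|x't|.$$
By convexity, the bias is at most $B$ provided that
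$$E_Gw|x't|<(1-\varepsilon)E_A\{w|x't|\,2\Phi(|x't|)\}\quad\text{for all }A\in\mathcal A,\ \|t\|_A=B.\tag{6.1}$$

Weights satisfying (6.1) can be made equivariant. The linear maps that preserve $G$ form a compact group [Billingsley (1966)]. Condition (6.1) is linear in $w$ and invariant under this group, so we may average $w$ over the group. We do this for one $G$ in each orbit and transport the result to the rest of the orbit.

(i) Choose $V\in\mathcal A$ and coordinates with $V=I$. For $A\in\mathcal A$, put $\kappa=\operatorname{cond}(A,I)$. If $\kappa>1$, let $x_1$ and $x_2$ be the coordinates along eigenvectors for the largest and smallest eigenvalues of $A$. The event $|x_1|>\kappa^{1/4}|x_2|$ has probability $(2/\pi)\arctan\kappa^{1/4}$ under $A$, and its complement has the same probability under $I$. These two probabilities add up to at most $Z$. Hence $\kappa\le a^2$.

Take $b>\tan\{\pi(aZ-1)/2\}$, and then $\eta$ with $\bar h_b>(1+\eta)aZ$. Let $w=1/N_\nu$ be given by Lemma 3.1 for this $b$. Write $A=s^2A_1$ with $a^{-2}I\le A_1\le I$. If $\|t\|_A=ab$, then $s\|t\|\ge ab$. With $v=t/\|t\|$, homogeneity and Lemmas 3.2 and 3.1 give
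$$E_A\{w|x'v|\,2\Phi(|x't|)\}\ge\frac1a\,E\frac{|\zeta'v|\,h_b(\zeta'v)}{N_\nu(\zeta)}>Z\,E_Gw|x'v|.$$
This is (6.1) with $B=ab$.

(ii) For $A\in\mathcal A$, let $d_A\le1$ be the density of $(1-\varepsilon)N(0,A)$ with respect to $G$. Choose $V\in\mathcal A$ and put $w=d_V$. Then (6.1) becomes
$$E_V|x't|<E_V\{d_A|x't|\,2\Phi(|x't|)\}.$$
We have $E_V(1-d_A)\le Z\,E_G(1-d_A)=Z-1$. Define $q$ by $P(|\zeta_1|>q)=Z-1$. The ratio of the right-hand side to the left-hand side is then at least
$$E\{|\zeta_1|\,2\Phi(\|t\|_V|\zeta_1|);\ |\zeta_1|\le q\}/E|\zeta_1|.$$
As $\|t\|_V\to\infty$, this tends to $2(1-e^{-q^2/2})$. The limit exceeds 1 when
$$Z-1<2\{1-\Phi(\sqrt{2\log2})\}=0.239\ldots,$$
which is the constant of Dwork, McSherry and Talwar (2007). The condition holds for $\varepsilon\le0.19$. Finally, the laws of $x't$ under $A$ and $V$ are within $Z-1$ in total variation. So $\|t\|_V/\|t\|_A$ is bounded below by a positive function of $\varepsilon$ alone.

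(iii) Fix $\sigma\in(1-\varepsilon,1)$. Let $k(x)=1$ on the shell $|\|x\|^2/p-1|\le p^{-1/4}$, and $k(x)=3$ elsewhere. For large $p$, the density $(1-\varepsilon)\sigma^{-1}k\varphi_I$ has mass less than 1. Put the remaining mass at the origin to obtain a spherical distribution $G$.

For $A=\operatorname{diag}(\sigma^2,1,\dots,1)$ we have $A\in\mathcal A$, with
$$d_A(x)=\exp\{-(\sigma^{-2}-1)x_1^2/2\}/k(x)\qquad(x\ne0).$$
Give the contaminating part of $G$ the responses $y=Mx_1$.

By equivariance, $\rho$ depends on $x$ only through $\|x\|$. By convexity and symmetry, the projection of any minimizer on the first axis is again a minimizer, and its $A$-norm is no larger. It is therefore enough to exclude minimizers $se_1$ with $\sigma|s|\le B$.

An odd nondecreasing function $\psi$ bounded by $w$ satisfies $|E\psi(u+t)|\le w\{2\Phi(|t|)-1\}$ [Martin, Yohai and Zamar (1989), Lemma 5.2]. Hence, as $M\to\infty$, the derivative of the objective in the direction $e_1$ at these points is uniformly at most
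$$E_G\big[w|x_1|\{2d_A\Phi(B|x_1|/\sigma)-1\}\big]+o(1).$$
Off the shell, the expression in braces is at most $-1/3$. On the shell, condition on $\|x\|$. As $p\to\infty$, the conditional expectation of the factor multiplying $w$ converges uniformly to
$$E|\zeta_1|\,\Big\{\sigma^2\Big(1+\frac B{\sqrt{1+B^2}}\Big)-1\Big\}.$$
This is negative when $B/\sqrt{1+B^2}<\sigma^{-2}-1$. Letting $\sigma\downarrow1-\varepsilon$ proves the first assertion.

If $\varepsilon>\varepsilon_0$, choose $\sigma^2<1/2$ and bound $\Phi$ by 1. For large $p$ the derivative is then negative for every $B$, once $M$ is large. □

**7. Comparing the estimates.** Table 1 sets Theorem 6.1 beside values reported by Martin, Yohai and Zamar (1989).

TABLE 1
*Maximum biases at the normal model*

| | $\varepsilon=0.05$ | $\varepsilon=0.10$ | $\varepsilon=0.15$ | $\varepsilon=0.20$ |
|---|---|---|---|---|
| Median of slopes, $p=1$ | 0.08 | 0.18 | 0.28 | 0.41 |
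| Classical GM-estimate, estimated scatter, $p=15$ | 0.62 | $\infty$ | $\infty$ | $\infty$ |
| Upper bound on $B(\varepsilon,p)$, all $p$ | 0.47 | 1.82 | finite | not known |
| Lower bound on $B(\varepsilon,p)$, $p\to\infty$ | 0.11 | 0.24 | 0.42 | 0.68 |

As $\varepsilon\to0$, the upper bound is asymptotic to $\pi(\pi+1)\varepsilon/2$ and the lower bound to $2\varepsilon$. The bias of the median of slopes is asymptotic to $\pi\varepsilon/2$, and that of the min-max S-estimate is of order $\sqrt\varepsilon$. Thus, at the normal model, the collapse of the classical GM-estimates in high dimension is due to their particular weights. Better weights remove it, but affine equivariant weights based on the carriers alone cannot recover the bias or the breakdown point available for $p=1$.

Several questions remain. For a single estimate we have placed the best breakdown point in high dimension only between 0.19 and $\varepsilon_0$, and we do not know whether $K=1$ suffices in Theorem 2.1(i). The proof of Theorem 4.1 gives no explicit bound on $K$, and it does not cover the critical case $\varepsilon=\varepsilon_0$ of Theorem 2.1. Finally, each fit is a linear program once its weights are known, but we have not shown that the weights can be computed in polynomial time.
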